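# On the computational advantage of overlapping clusters: an equivalence with small-set expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khandekar, Kortsarz and Mirrokni introduced eight problems of covering a graph by low-conductance clusters of bounded volume. For the maximum conductance they obtained the ratio $O(\log n)$ when clusters may overlap and $O(\log^4 n\log\log n)$ when they may not, and took this as evidence that overlap makes approximation easier. We ask how far their ratios can be improved. As in their work, weights are polynomially bounded.

We prove that, if the budgets may be exceeded by constant factors, the overlapping min-max problem is the *hardest* of the eight. Any approximation for it, with any constant volume violation, gives the same ratio for all eight problems, up to a factor depending on $\varepsilon$. The resulting algorithms have volume violation $1+\varepsilon$ and use a constant factor more clusters. The overlapping min-max problem is in turn equivalent to small-set expansion, so its ratio can be improved exactly as far as the ratio for small-set expansion.

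The proof gives two reductions of independent interest, each with constant loss. One turns any bicriteria algorithm for small-set expansion into a true approximation algorithm. The other turns it into a bicriteria algorithm for the version with two vertex measures.

Overlap does help when the volume budget is exact. The overlapping min-max problem with no bound on the number of clusters then keeps its ratio, while the non-overlapping problems have no polynomial ratio unless P = NP.

## 1 Introduction

When a large graph is divided among machines or into communities, one wants clusters that are small and have few outgoing edges. A basic modelling decision is whether a vertex may lie in several clusters. Khandekar, Kortsarz and Mirrokni [13] identified two possible benefits of allowing this.

- The optimum may be smaller. They proved that it can be polynomially smaller for the maximum conductance.
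- The optimum may be easier to approximate. Here their evidence was the gap between the ratios of their own algorithms.

This paper examines the second benefit by reducing the problems to one another. The answer depends on whether the budgets are strict.

**Relaxed budgets.** The results of [13] allow the volume budget and the number of clusters to be exceeded. We show that in this setting the second benefit does not exist. Every improvement for their simplest problem carries over to the other seven, to small-set expansion and to min-max graph partitioning. The reason is that an overlapping clustering may reuse one sparse set in all its clusters, so an algorithm must find that set however well it is hidden. We show that this ability suffices for all the other problems.

**Exact budgets.** If the volume budget may not be exceeded at all, the benefit is very large. Disjoint clusters must then solve a packing problem that overlapping clusters can avoid.

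### 1.1 Problem Formulation

Let $G=(V,E)$ be an undirected graph with positive integer edge weights. We write $w(X,Y)$ for the weight of the edges between disjoint sets $X$ and $Y$, and $\delta(S)=w(S,V\setminus S)$. The volume $\mathrm{vol}(S)$ is the sum of the weighted degrees in $S$. The conductance of $S$ is $\delta(S)/\min\{\mathrm{vol}(S),\mathrm{vol}(V\setminus S)\}$, taken to be infinite if the denominator is zero.

A clustering instance is a graph without isolated vertices and a budget $B<\mathrm{vol}(V)/12$. A clustering is a cover of $V$ by sets of volume at most $B$. Three choices define the eight problems of [13].

1. We minimize the largest conductance (Max) or the sum of the conductances (Sum).
2. Clusters may intersect (Overlap) or must be disjoint (Nonoverlap).
3. There may be at most $K$ clusters (Bound) or any number (Unbound).

We consider feasible instances only. In *small-set expansion* (SSE) we are given $G$ and $s\le |V|/2$, and we minimize $\delta(S)/|S|$ subject to $0<|S|\le s$.

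A *$(\rho,\beta)$-approximation* is a polynomial-time algorithm whose objective value is at most $\rho$ times the optimum and which exceeds the budget $B$, or $s$, by a factor of at most $\beta$. When we assume such an algorithm for a Bound problem, it may use any number of clusters. When we construct one, it uses $O(K)$ clusters.

All numbers are written in unary, and $n$ is the input length. This covers the polynomially bounded weights of [13]. Throughout, $\rho=\rho(n)$ is a nondecreasing, positive, integer-valued, efficiently computable function with $\rho(n^2)=O(\rho(n))$. Constants and rounded powers of $\log n$ are examples. Such a function is at most polylogarithmic, and a polynomial increase of $n$ changes it by a constant factor.

### 1.2 Related work

**Finding one small set.** Räcke's trees [16] give an $(O(\log n),1)$-approximation for SSE. Bansal et al. [5] gave a bicriteria ratio $O(\sqrt{\log n\log(|V|/s)})$, and Anand et al. [1] gave one that is logarithmic in the size of the optimal cut. We know of no earlier black-box way to remove the size violation with constant loss. For the related minimum bisection problem, the reduction of Feige and Krauthgamer [9] to sparsest cut loses a logarithmic factor.

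**Partitioning into many parts.** The closest work is that of Bansal et al. [5]. They reduce min-max $k$-partitioning and min-max multiway cut to a version of SSE with two vertex measures, one for the size constraint and one for the objective. They solve this version with a dedicated semidefinite program. The application to partitioning in [1] likewise needs a separate weighted extension of the algorithm. We show that, for ratios depending on $n$, any algorithm for plain SSE suffices.

**Hardness.** Raghavendra, Steurer and Tulsiani [17] ruled out constant ratios for balanced separator under the Small-Set Expansion Hypothesis. A recent manuscript [15] gives NP-hardness of every constant ratio for uniform sparsest cut, and Bonnet [6] states a balanced form of it. These results concern constant gaps and do not compare growing ratios.

**Borrowed tools.** Improving a set by a minimum cut computation goes back to Lang and Rao [14] and Andersen and Lang [2]. Hayrapetyan et al. [12] used Lagrangian minimum cuts for size constraints. Our Lemma 4.1 plays the role of the covering and aggregation step of [5]. Its proof combines the uncrossing of [18, 13] with a local search like that of Gupta et al. [11]. The behaviour of sparse cuts in Cartesian powers is standard [7], and such powers are also used for hardness in [6]. The use of 3-Partition against exact budgets follows Andreev and Räcke [3].

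### 1.3 Our results

**Theorem 1.1** *For every function $\rho$ as in Section 1.1, the following are equivalent.*

*(a) For some constant $\beta$, MaxOverlapUnbound has an $(O(\rho),\beta)$-approximation.*

*(b) For some constant $\beta$, SSE has an $(O(\rho),\beta)$-approximation.*

*(c) MaxOverlapUnbound and SSE both have $(O(\rho),1)$-approximations.*

*(d) For every fixed $\varepsilon>0$, all eight problems have $(O_\varepsilon(\rho),1+\varepsilon)$-approximations, with $O_\varepsilon(K)$ clusters in the Bound variants.*

An algorithm for MaxOverlapBound gives (a) by taking $K=|V|$. Hence an $o(\log n)$ ratio for either overlapping min-max problem, with any constant volume violation, would improve Räcke's true $O(\log n)$ ratio for SSE. With $\rho=O(\log n)$, the theorem also removes the extra factors in the ratio $O(\log^4n\log\log n)$ and the count $O(K\log n)$ of [13].

Two simpler lower bounds complement the theorem. Each of the eight problems is at least as hard as balanced separator (Theorem 5.1), so a ratio $o(\sqrt{\log n})$ for any of them would improve on Arora, Rao and Vazirani [4]. Also, unless P = NP, one cannot take $\varepsilon=0$ in (d) for the non-overlapping problems (Theorem 5.3).

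| Problem | Ratio in [13] | At least as hard as | At most as hard as | With exact volume budget |
|---|---|---|---|---|
| MaxOverlapUnbound | $O(\log n)$ | SSE | SSE | equivalent to SSE |
| MaxOverlapBound | $O(\log n)$ | SSE | SSE | not treated |
| MaxNonoverlap (both) | $O(\log^4n\log\log n)$ | balanced separator | SSE | any polynomial ratio is NP-hard |
| SumNonoverlap (both) | $O(\log n)$ | balanced separator | SSE | any polynomial ratio is NP-hard |
| SumOverlap (both) | $O(\log n)$ | balanced separator | SSE | not treated |

Table 1: The third and fourth columns hold up to constant factors in the ratio, for any constant volume violation above 1 and with $O(K)$ clusters.

**Remark 1** We use the following conventions in the proofs.

- A *measure* is a nonnegative vertex weighting. The measure $\mu|_U$ equals $\mu$ on $U$ and zero elsewhere. Rational numbers are scaled to integers, at polynomial cost.
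- To *guess* a number is to try all of its polynomially many values and keep the best valid output.
- Subroutines are called on instances of polynomial size. Within a proof, $\rho$ bounds their ratio on all these instances.
- A nonnegative multiple of $\delta$ plus a modular function can be minimized by one minimum cut computation, also over the supersets of a given set.
- Our subroutines receive a bound $C$ on the cut of an unknown set. If $C=0$, that set is a union of components, and the task is solved exactly by the knapsack dynamic program. So we assume $C\ge1$ when constructing them.

## 2 From overlapping clusterings to sparse sets

All of Theorem 1.1 passes through one primitive.

**Definition 2.1** *A $(\rho,\beta)$-finder is a polynomial-time algorithm that receives a graph, a measure $\nu$, and numbers $b>0$ and $C$. If some set $S^*$ has $\nu(S^*)=b$ and $\delta(S^*)\le C$, it returns a set $S$ with $b/8\le\nu(S)\le\beta b$ and $\delta(S)\le\rho C$.*

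**Lemma 2.1** *Each of the statements (a) and (b) yields an $(O(\rho),O(1))$-finder.*

**Proof:** It suffices to solve the following task. Given that some set $T$ has $b/2\le\nu(T)\le b$ and $\delta(T)\le C$, find $X$ with
$$0<\nu(X)=O(b),\qquad \delta(X)=O(\rho C/b)\,\nu(X). \tag{1}$$
Indeed, start with $Z=\emptyset$. While $\nu(Z)<b/2$, solve the task in $G-Z$, where $T=S^*\setminus Z$ qualifies, and add $X$ to $Z$. At the end $b/2\le \nu(Z)=O(b)$. The cut of $Z$ is at most the sum of the cuts found, which is $O(\rho C)$.

To solve the task, first delete all components of measure zero. We may assume that $\beta$ is an integer.

*Using (a).* We must build an instance in which every vertex can be covered cheaply. For each vertex $v$, let $L_v$ minimize $\delta(L)+(C/b)\nu(L)$ over the sets $L\ni v$. Let $A$ be the set of vertices for which this minimum is at most $2C$. Then $T\subseteq A$. For $v\in A$ we have $L_v\subseteq A$, $\delta(L_v)\le 2C$ and $\nu(L_v)\le2b$.

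Put $M=\mathrm{vol}(V)+1$, $N=100\beta Mb$ and $B=7NMb$. Build a graph $G'$ as follows.

1. Take $G[A]$ and multiply its weights by $N$.
2. To each $u\in A$ with $\nu(u)>0$, attach a leaf by an edge of weight $NM\nu(u)$.
3. Add a unit-weight clique $Q$ on $N$ vertices. Join each of its vertices to each $u\in A$ with weight $w(u,V\setminus A)$, omitting edges of weight zero.

Primes denote quantities in $G'$. Every vertex of $Q$ has degree between $N-1$ and $2N$, and $N(N-1)>12\beta B$. So the budget is legal, and a set of volume at most $\beta B$ contains at most half of $Q$. For $X\subseteq A$, let $\widehat X$ be $X$ together with its leaves. Then
$$\delta'(\widehat X)=N\delta(X),\qquad \mathrm{vol}'(\widehat X)=N\,\mathrm{vol}(X)+2NM\nu(X).$$
The sets $\widehat{T\cup L_v}$ for $v\in A$ and $\widehat T\cup\{q\}$ for $q\in Q$ cover $G'$. Each has volume between $NMb$ and $B$, and cut at most $3NC$. Hence the algorithm returns clusters of conductance at most $\theta=3\rho C/(Mb)$.

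Take a returned cluster $S$ that contains a vertex of $A$ of positive measure, and let $X=S\cap A$. Then $1\le\nu(X)\le\beta B/(NM)=7\beta b$. If $\theta>1/8$, then $\delta(X)\le M<24\rho C/b$ and (1) holds.

Suppose $\theta\le 1/8$. Each vertex of $S\cap Q$ sends at least $N/2$ clique edges out of $S$. Each leaf in $S\setminus\widehat X$ contributes its whole degree to the cut. Therefore
$$\mathrm{vol}'(S)\le\mathrm{vol}'(\widehat X)+4\delta'(S)\le3NM\nu(X)+4\delta'(S).$$
Since $\delta'(S)\le\theta\,\mathrm{vol}'(S)$, we get $\delta'(S)\le6\theta NM\nu(X)$. At least half of $Q$ lies outside $S$, so $\delta'(S)\ge N\delta(X)/2$. Thus $\delta(X)\le36(\rho C/b)\nu(X)$.

*Using (b).* Choose an integer $M\ge|V|$ such that $\theta=2\rho C/(Mb)<1/(2|V|)$. A polynomial $M$ suffices, because the ratio on the new instance is polylogarithmic in its size. Attach $M\nu(v)$ leaves to each vertex $v$ by unit edges. Set $s=2Mb$, and add a disjoint unit-weight clique on $2\beta s$ vertices.

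The set $T$ with its leaves has between $Mb/2$ and $s$ vertices. So the algorithm returns a nonempty set $S$ with $|S|\le\beta s$ and $\delta'(S)\le\theta|S|$. Let $X=S\cap V$. Each clique vertex in $S$, and each leaf separated from its neighbour, accounts for a distinct cut edge. Hence
$$|S|\le|V|+M\nu(X)+\delta'(S),\qquad M\nu(X)\le|S|+\delta'(S).$$
These give $|S|\le2(|V|+M\nu(X))$ and $\nu(X)\le3\beta b$.

If $\nu(X)=0$, then $\delta'(S)<1$, so $S$ is a union of components other than the clique. This is impossible, as they all have positive measure. So $\nu(X)\ge1$, and $\delta(X)\le\theta|S|\le8(\rho C/b)\nu(X)$. ∎

Next we make a finder handle two measures. One minimum cut isolates a region in which a sparse set can have large size only if it also has large profit. Inside that region, the two measures can simply be added.

**Lemma 2.2** *Suppose there is a $(\rho,\beta)$-finder with $\beta$ constant, and fix a rational $\varepsilon\in(0,1]$. Given measures $\mu,\eta$ and numbers $B>0$ and $C$, we can find in polynomial time a set $Y$ with*
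$$\mu(Y)\le(1+\varepsilon)\beta B,\qquad\delta(Y)=O_\varepsilon(\rho C),\qquad\eta(Y)\ge\frac{\varepsilon}{160}\,\eta(T)$$
*for every set $T$ with $\mu(T)\le B$ and $\delta(T)\le C$.*

**Proof:** Let $T$ maximize $\eta$ among such sets, and guess $H=\eta(T)$. If $H=0$, return the empty set. Otherwise put $\bar\mu=\mu/B$, $\bar\eta=\eta/H$ and $a=\varepsilon/(128\rho C)$. Compute a set $U$ that maximizes
$$\bar\eta(U)-\tfrac14\bar\mu(U)-a\,\delta(U).$$
Comparing $U$ with $U\cup T$ gives $\bar\eta(T\setminus U)\le\frac14+aC\le\frac12$. Comparing $U$ with $U\setminus Y$ gives, for every $Y\subseteq U$,
$$\tfrac14\bar\mu(Y)+a\,w(Y,V\setminus U)\le\bar\eta(Y)+a\,w(Y,U\setminus Y). \tag{2}$$

Let $\nu=\bar\mu+\varepsilon\bar\eta$, and guess $b=\nu(T\cap U)\in[\varepsilon/2,1+\varepsilon]$. The cut of $T\cap U$ in $G[U]$ is at most $C$. Running the finder in $G[U]$ therefore gives $Y\subseteq U$ with
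$$\varepsilon/16\le\nu(Y)\le(1+\varepsilon)\beta,\qquad w(Y,U\setminus Y)\le\rho C.$$
This proves the bound on $\mu(Y)$.

By (2), $\bar\mu(Y)\le4\bar\eta(Y)+\varepsilon/32$. Hence $\varepsilon/16\le5\bar\eta(Y)+\varepsilon/32$, that is, $\bar\eta(Y)\ge\varepsilon/160$. Finally $\bar\eta(Y)\le\nu(Y)/\varepsilon\le2\beta/\varepsilon$. So (2) also gives $w(Y,V\setminus U)\le2\beta/(\varepsilon a)+\rho C=O_\varepsilon(\rho C)$. ∎

We also need sparsest cuts. The *sparsity* of a set $A$ with respect to $\mu$ is $\delta(A)/(\mu(A)\mu(V\setminus A))$, defined when the denominator is positive. A finder with large $\beta$ might simply return all of $V$. We prevent this by passing to a power of the graph.

For a probability measure $p$ on $V$, let $P$ be the product measure on $V^R$. In the graph $G^R$, two tuples $x,y$ that differ only in coordinate $i$ are joined with weight $w(x_i,y_i)\prod_{j\ne i}p(x_j)$. For $X\subseteq V^R$, the *section* $X_{i,x}$ is the set of vertices $v$ such that replacing $x_i$ by $v$ gives a tuple in $X$.

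**Lemma 2.3** *If $0<P(X)\le1/2$, then some section of $X$ has sparsity at most $2\delta(X)/P(X)$ with respect to $p$.*

**Proof:** By definition, $\delta(X)=\sum_i\mathbb E_{x\sim P}\,\delta(X_{i,x})$. The Efron–Stein inequality [8] bounds the variance of a function of independent variables by the sum of its expected variances in the single coordinates. For the indicator of $X$ it gives
$$P(X)/2\le P(X)(1-P(X))\le\sum_i\mathbb E_{x\sim P}\;p(X_{i,x})\,(1-p(X_{i,x})).$$
The claim follows by comparing the two sums term by term. ∎

**Corollary 2.4** *Suppose there is an $(O(\rho),O(1))$-finder. Then there are an integer constant $c\ge1$ and polynomial-time procedures as follows.*

1. *$\mathrm{Half}(\mu,\eta,B,C)$ returns a set $Y$ with $\mu(Y)\le cB$ and $\delta(Y)\le c\rho C$. It satisfies $\eta(Y)\ge\eta(T)/2$ for every $T$ with $\mu(T)\le B$ and $\delta(T)\le C$.*
2. *$\mathrm{Sparse}(G,\mu)$ returns a cut whose sparsity is within a factor $c\rho$ of the minimum, if some cut has positive measure on both sides.*

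**Proof:** For item 1, apply Lemma 2.2 with $\varepsilon=1$ a total of 160 times, each time setting $\eta$ to zero on the sets already found. Return the union. As long as the union has $\eta$-measure below $\eta(T)/2$, the next call adds at least $\eta(T)/320$.

For item 2, normalize $\mu$ to a probability measure $p$. Let $A^*$ be an optimal cut with $q=p(A^*)\le1/2$. Let $\beta$ be the violation of the finder, and $R=\lceil\log_2(2\beta)\rceil$. In $G^R$ the set $(A^*)^R$ has measure $q^R$ and cut $R\delta(A^*)q^{R-1}$. Guess both values and run the finder. It returns $X$ with $0<P(X)\le1/2$ and $\delta(X)/P(X)=O(\rho)\,\delta(A^*)/q$. Now apply Lemma 2.3. ∎

## 3 Removing the budget violation

This section contains the main technical step.

**Theorem 3.1** *Suppose there is an $(O(\rho),O(1))$-finder. Let a graph, a measure $\mu$, a vertex $r$ and numbers $b>0$ and $C$ be given. If some set $S^*\ni r$ has $\mu(S^*)=b$ and $\delta(S^*)\le C$, then we can find in polynomial time a set $S\ni r$ with*
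$$b/8\le\mu(S)\le b,\qquad\delta(S)=O(\rho C).$$

**Outline of the proof.** A local search finds either a sparse set that fits well within the budget, or a large sparse set that lies almost entirely inside $S^*$. In the second case, a minimum cut extends this set to one that contains $r$ and is at most slightly too large. It remains to remove the whole excess. Removing half of it repeatedly would lose a logarithmic factor. We avoid this loss as follows: if a few halving steps do not finish the job, then the set removed so far must be close to the optimal one, and a minimum cut resets its cost.

**Details of the proof.** Let $c$ be the constant of Corollary 2.4. We begin with the removal step.

**Lemma 3.2** *If some set $T^*$ has $\mu(T^*)=t$ and $\delta(T^*)\le C$, then, given $t$ and $C$, we can find $T$ with $t\le\mu(T)\le(c+1)t$ and $\delta(T)\le2C+5c\rho C$.*

**Proof:** We work in rounds. A round starts with a set $T_0$ such that
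$$\delta(T_0)\le2C,\qquad\mu(T_0\triangle T^*)\le e$$
for some $e\le t$. Initially $T_0=\emptyset$ and $e=t$. For $j=0,\dots,4$, let
$$T_{j+1}=T_j\cup\mathrm{Half}(\mu,\mu|_{V\setminus T_j},t,C).$$
If one of $T_0,\dots,T_5$ has measure at least $t$, return the first such set. It satisfies both upper bounds, since $\mu(T_0)\le2t$ and each step adds measure at most $ct$ and cut at most $c\rho C$.

Otherwise all the deficits $d_j=t-\mu(T_j)$ are positive. Since $\mu(T^*\setminus T_j)\ge d_j$, we have
$$d_{j+1}\le d_j-\tfrac12\mu(T^*\setminus T_j)\le\tfrac12d_j .$$
As $d_0\le e$, this gives $d_4\le e/16$. As $d_5>0$, it also gives $\mu(T^*\setminus T_4)<2d_4$. Then $\mu(T_4\setminus T^*)=\mu(T^*\setminus T_4)-d_4<d_4$, and so $\mu(T_4\triangle T^*)<3d_4$.

Compute a set $T'$ that minimizes
$$\frac{\delta(T')}{C}+\frac{\mu(T'\triangle T_4)}{3d_4}.$$
The value at $T^*$ is at most 2. Hence $\delta(T')\le2C$ and $\mu(T'\triangle T^*)\le6d_4+3d_4\le9e/16$. We start the next round from $T'$. Once $e<1$, integrality forces $\mu(T_0)=t$, so there are $O(\log n)$ rounds. ∎

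**Lemma 3.3** *Fix $\varepsilon\in(0,1]$, and let $S^*$ be as in Theorem 3.1. In polynomial time we can find one of the following.*

*(i) A set $F$ with $b/4\le\mu(F)\le b/2$ and $\delta(F)=O_\varepsilon(\rho C)$.*

*(ii) A list of sets that contains a set $X$ with $\mu(X)\ge b/4$, $\mu(X\setminus S^*)\le\varepsilon b$ and $\delta(X)=O_\varepsilon(\rho C)$.*

**Proof:** Let $L=\lceil32c^3/\varepsilon\rceil$ and $\psi=L\rho C/b$. We maintain a family $\mathcal F$ of disjoint sets, each of measure at most $cb$. Let $Z$ be its union. The *score* of $\mathcal F$ is
$$\sum_{X\in\mathcal F}\left(\psi\,\mu(X)-\frac{\psi\,\mu(X)^2}{8c^2b}-\delta(X)\right).$$
Start with the empty family, and apply the following moves as long as one of them strictly increases the score.

- *Delete* a set.
- *Insert* $Y=\mathrm{Half}(\mu,\mu|_{V\setminus Z},b,C)$, replacing every old set $X$ by $X\setminus Y$ and dropping empty sets.
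- *Split* a set $X$ along the cut $\mathrm{Sparse}(G[X],\mu)$.

The score is a multiple of $1/(8c^2b^2)$ and is at most $\psi\mu(V)$. So the search takes polynomial time. Consider the final family.

Since no deletion helps, $\delta(X)\le\psi\mu(X)$ for all $X\in\mathcal F$.

Since no insertion helps, $\mu(S^*\cap Z)\ge b/2$. Indeed, otherwise $\mu(Y\setminus Z)\ge b/4$, and inserting $Y$ raises the linear terms by at least $\psi b/4$. The old sets only shrink, so the quadratic terms cost at most $\psi b/8$ more. The cuts of the old sets grow by at most $\delta(Y)$ in total, and $Y$ adds its own cut. The gain would be at least $\psi b/8-2c\rho C>0$.

Splitting $X$ into $A$ and $X\setminus A$ changes the score by
$$\frac{\psi\,\mu(A)\mu(X\setminus A)}{4c^2b}-2w(A,X\setminus A).$$
Since no split helps, the cut returned by Sparse has sparsity at least $\psi/(8c^2b)$. So every cut of $G[X]$ has sparsity at least $\psi/(8c^3\rho b)\ge4C/(\varepsilon b^2)$. The cuts that $S^*$ induces in the disjoint graphs $G[X]$ have total weight at most $C$. Therefore
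$$\sum_{X\in\mathcal F}\mu(X\cap S^*)\,\mu(X\setminus S^*)\le\varepsilon b^2/4. \tag{3}$$

Call a set of $\mathcal F$ *light* if its measure is below $b/4$. If the light sets have total measure at least $b/4$, then some of them have a union $F$ of measure in $[b/4,b/2]$. Its cut is at most $\psi b/2$, which gives (i).

Otherwise the remaining sets contain more than $b/4$ of the measure of $S^*$. By (3), one of them has $\mu(X\setminus S^*)\le\varepsilon b$. Its cut is at most $\psi cb$, which gives (ii). ∎

**Proof of Theorem 3.1:** Let $\varepsilon=1/(16(c+1))$. Suppose we have a set $X$, possibly empty, and a number $D=O(\rho C)$ such that $\mu(X\setminus S^*)\le\varepsilon b$ and $\delta(X)+C\le D$. We first show how to find $S\ni r$ with
$$\mu(X)-b/8\le\mu(S)\le b,\qquad\delta(S)=O(\rho C). \tag{4}$$

The set $W=X\cup S^*$ has $\delta(W)\le D$ and $\mu(W)\le2b$. Put $\lambda=D/(\varepsilon b)$, and let $U$ minimize $\delta(U)+\lambda\mu(U)$ over the supersets of $X\cup\{r\}$. Comparing $U$ with $W$ gives $\delta(U)\le D+2D/\varepsilon$. Comparing $U$ with $U\cap W$ gives
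$$\lambda\,\mu(U\setminus W)\le\delta(U\cap W)-\delta(U)\le\delta(W)\le D.$$
So $T^*=U\setminus S^*$ has measure $t\le2\varepsilon b$. It avoids $r$, and its cut in $G[U]$ is at most $C$.

Guess $t$. If $t=0$, take $S=U$. Otherwise apply Lemma 3.2 in $G[U]$, with the measure of $r$ temporarily raised above $(c+1)t$. The resulting set $T$ avoids $r$. Let $S=U\setminus T$. Then
$$\mu(S)\le\mu(U)-t=\mu(U\cap S^*)\le b,\qquad \mu(S)\ge\mu(X)-(c+1)t\ge\mu(X)-b/8.$$
Also $\delta(S)\le\delta(U)+2C+5c\rho C$. This proves (4).

Now run Lemma 3.3. In case (ii), guess $X$ from the list and apply (4). In case (i), apply (4) with $X=\emptyset$. Return $S$ if $\mu(S)\ge b/2$, and $S\cup F$ otherwise. ∎

**Corollary 3.4** *Each of the statements (a) and (b) implies (c), and yields an $(O(\rho),1)$-finder.*

**Proof:** Lemma 2.1 provides the hypothesis of Theorem 3.1. Guessing $r$ gives the finder. For SSE, use the counting measure and guess the size and cut of an optimal set.

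For MaxOverlapUnbound, use $\mu=\mathrm{vol}$. For each vertex $r$, guess the volume and cut of an optimal cluster that contains $r$. Theorem 3.1 covers $r$ by a set of volume at most $B$ whose conductance is $O(\rho)$ times the optimum. Output all these sets. ∎

## 4 The other seven clustering problems

Statements (c) and (d) each imply (a), and (c) implies (b). To finish the proof of Theorem 1.1, we assume (a) or (b) and derive (d).

Fix a rational $\varepsilon\in(0,1/2]$. Constants in this section depend on $\varepsilon$. We obtain the violation $1+6\varepsilon$, which suffices after rescaling $\varepsilon$. By Corollary 3.4, we may apply Lemma 2.2 with $\beta=1$. For a constant $\kappa$, its output satisfies
$$\mu(Y)\le(1+\varepsilon)B,\qquad\delta(Y)\le\kappa\rho C,\qquad\eta(Y)\ge\eta(T)/\kappa. \tag{5}$$

### 4.1 From single sets to partitions

**Lemma 4.1** *Suppose $V$ is covered by sets $S_1,\dots,S_k$ with $\mu(S_i)\le B$ and $\delta(S_i)\le C$. Given $\mu$, $B$ and $C$, we can find a partition $\mathcal P$ of $V$ whose parts have measure at most $(1+\varepsilon)B$ and cut at most $\kappa\rho C$, such that*
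$$\Sigma:=\sum_{X\in\mathcal P}\delta(X)\le2\kappa^2\rho\sum_i\delta(S_i).$$

**Proof:** We *merge* a set $Y$ into a disjoint family in two steps. First add $Y$ and replace each old set $X$ by $X\setminus Y$. Then go through the old sets, and whenever $\delta(X\setminus Y)>\delta(X)$, move $X\cap Y$ from $Y$ back to $X$. Since
$$\delta(X\setminus Y)+\delta(Y\setminus X)\le\delta(X)+\delta(Y),$$
such a move lowers the cuts of both sets involved. So no set ends with a larger cut or measure than it had before the merge, and the family now also covers $Y$.

Applying (5) with $\eta$ the indicator of a vertex $v$ gives a set that contains $v$. Merging these sets for all $v$ gives a partition whose parts obey the two bounds.

Given such a partition, let $\eta(v)$ be the weight of the edges from $v$ to other parts. Then $\eta(V)=\Sigma$. Consider merging a set $Y$, and let $x$ be the weight of the edges that leave $Y$ and are already cut. The first step newly cuts weight $\delta(Y)-x$ and uncuts weight $(\eta(Y)-x)/2$. The second step cannot raise $\Sigma$. So the merge lowers $\Sigma$ by at least $\eta(Y)-2\delta(Y)$.

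Compute $Y$ by (5) for each cut bound $C'\in\{0,\dots,C\}$. If one of these sets has $\eta(Y)>2\delta(Y)$, merge it, update $\eta$, and repeat. The integer $\Sigma$ decreases each time, so this takes polynomial time. At the end, the set $Y$ for $C'=\delta(S_i)$ shows that
$$\eta(S_i)\le\kappa\,\eta(Y)\le2\kappa\,\delta(Y)\le2\kappa^2\rho\,\delta(S_i).$$
Summing over $i$ proves the lemma. ∎

We group the parts by a standard balancing argument.

**Lemma 4.2** *Items with sizes in $[0,\alpha]$ and costs in $[0,\gamma]$ can be efficiently dealt into $m$ groups so that any two groups differ by at most $\alpha$ in total size and by at most $\gamma$ in total cost.*

**Proof:** Pad with zero items, sort by size, and cut the list into batches of $m$ items. Each group receives one item from each batch. The size ranges of the batches add up to at most $\alpha$, which gives the first bound. Within a batch, give costlier items to groups of lower current cost. The new cost difference of two groups is then a difference of two numbers in $[0,\gamma]$, so the second bound is preserved. ∎

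### 4.2 The non-overlapping and min-sum problems

One algorithm handles these six problems. Let $S_1,\dots,S_k$ be an optimal clustering, of value OPT. Guess $C=\max_i\delta(S_i)$ and apply Lemma 4.1 with $\mu=\mathrm{vol}$.

Call a part *big* if its volume exceeds $\varepsilon B$. Let $h$ be the number of big parts and $z$ the total volume of the other parts. Put $m=\max\{h,\lfloor z/(2\varepsilon B)\rfloor\}$. Then $m\ge1$ and $z/m\le4\varepsilon B$. Deal the other parts into $m$ groups by Lemma 4.2, with volumes as sizes and cuts as costs. Add the big parts to distinct groups, and output the union of each group.

Every cluster has volume at most $(1+6\varepsilon)B\le4B<\mathrm{vol}(V)/2$. Every cluster also has volume at least $\varepsilon B$, because either each group contains a big part or $z/m\ge2\varepsilon B$. Hence
$$\mathrm{vol}(V)/(4B)\le m\le\mathrm{vol}(V)/(\varepsilon B).$$
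In the Bound variants $\mathrm{vol}(V)\le KB$, so $m\le K/\varepsilon$.

For the four Sum problems, $\sum_i\delta(S_i)\le B\cdot\mathrm{OPT}$. Our conductances therefore add up to at most $\Sigma/(\varepsilon B)=O(\rho)\,\mathrm{OPT}$.

For the two MaxNonoverlap problems, $C\le B\cdot\mathrm{OPT}$ and $\sum_i\delta(S_i)\le\mathrm{vol}(V)\cdot\mathrm{OPT}$. Each of our clusters has cut at most $\Sigma/m+2\kappa\rho C=O(\rho B)\,\mathrm{OPT}$, and so has conductance $O(\rho)\,\mathrm{OPT}$.

### 4.3 The MaxOverlapBound problem

Guess the largest volume $b\le B$ and the largest cut $C$ of an optimal cluster. Then $C\le b\cdot\mathrm{OPT}$ and $\mathrm{vol}(V)\le Kb$. The finder of Corollary 3.4 gives a set $F$ of volume in $[b/8,b]$ and cut $O(\rho C)$. Lemma 4.1 with budget $b$ gives a partition with $\Sigma=O(\rho KC)$.

At most $K/\varepsilon$ parts have volume above $\varepsilon b$. Output each of them as a cluster. Deal the other parts into $\lceil K/\varepsilon\rceil$ groups. Each group has volume at most $2\varepsilon b$ and cut $O(\rho C)$. Output the union of each group with $F$.

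There are $O(K)$ clusters. Each has volume between $\Omega(b)$ and $(1+2\varepsilon)B$, and cut $O(\rho b)\,\mathrm{OPT}$. This completes the proof of Theorem 1.1. ∎

The same lemmas apply to the two problems of [5]. In both, $V$ is split into $k$ parts so as to minimize the largest cut. In *min-max $k$-partitioning* the parts have $|V|/k$ vertices. In *min-max multiway cut* each part contains one of $k$ given terminals.

**Corollary 4.3** *Under (a) or (b), min-max $k$-partitioning has an $O_\varepsilon(\rho)$-approximation with parts of size at most $(2+\varepsilon)|V|/k$, and min-max multiway cut has an $O(\rho)$-approximation.*

**Proof:** Guess the optimum $C$. For the first problem, apply Lemma 4.1 with the counting measure and $B=|V|/k$, and deal all parts into $k$ groups.

For the second, let $\mu$ count terminals and let $B=1$. Each part then has at most one terminal. Deal the parts without a terminal into $k$ groups, and add one terminal part to each group. In both cases every group has cut at most $\Sigma/k+2\kappa\rho C=O(\rho C)$. ∎

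## 5 Further lower bounds

### 5.1 All eight problems with relaxed budgets

**Theorem 5.1** *Fix rationals $\gamma\in(0,1/2]$ and $\beta\geq 1$. Suppose that one of the eight problems has a $(\rho,\beta)$-approximation. Let $G$ be a graph with a positive probability measure $p$, in which some set $A^*$ has $\gamma\le p(A^*)\le1-\gamma$ and $\delta(A^*)\le C$. Then we can find in polynomial time a set $Z$ with $\gamma/2\le p(Z)\le5/8$ and $\delta(Z)=O_{\gamma,\beta}(\rho C)$.*

**Proof:** We first find a cut of sparsity $O(\rho C)$. Choose a constant $R$ with $(1-\gamma)^R\le1/(20\beta)$. Choose a polynomially bounded $M>0$ such that every vertex $x$ of $G^R$ has degree at most $MP(x)$. Attach a leaf to each $x$ by an edge of weight $MP(x)$. Primes denote quantities in this graph. Put $B=3M(1-\gamma)^R$ and $K=2^R$. The total volume is at least $2M>12B$.

The products of copies of $A^*$ and its complement partition $V^R$ into $2^R$ boxes. A box $X$ with its leaves has volume between $2MP(X)$ and $3MP(X)\le B$, and cut at most $RC\,P(X)/\gamma$. So all eight optima are $O(C/M)$, and every returned cluster has conductance at most some $\theta=O(\rho C/M)$.

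Take a returned cluster $S$ that meets $V^R$, and let $X=S\cap V^R$. Then $0<P(X)\le\beta B/M\le1/2$ and $\mathrm{vol}'(S)\le3MP(X)+\delta'(S)$. If $\theta\le1/2$, this gives $\delta(X)\le\delta'(S)\le6\theta MP(X)$. Otherwise $\delta(X)\le MP(X)\le2\theta MP(X)$. In both cases Lemma 2.3 gives a cut of sparsity $O(\rho C)$.

Now start with $Z=\emptyset$. While $p(Z)<\gamma/2$, apply this procedure to $G-Z$, with the measure renormalized and $\gamma/2$ in place of $\gamma$. Add the lighter side $A$ of the cut to $Z$. Its cut in the remaining graph is $O(\rho C)\,p(A)$. At the end $\delta(Z)=O(\rho C)$ and $p(Z)\le1/2+\gamma/4\le5/8$. ∎

To obtain NP-hardness we use the following statement. It is Lemma 3 of [6], where it is derived from [15]. Both sources are recent preprints, so we state it as an explicit assumption. Only Corollary 5.2 depends on it.

> **(H)** For every fixed integer $h\ge 1$, 3-SAT reduces in polynomial time to graphs with rational weights of bounded total, as follows. A satisfiable formula gives a cut of weight at most 1 with at least $|V|/40000$ vertices on each side. An unsatisfiable formula gives $\delta(S)\ge h|S||V\setminus S|/|V|^2$ for all $S$.

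**Corollary 5.2** *Assume P ≠ NP, and assume either (H) or the Small-Set Expansion Hypothesis. Then none of the eight problems has an $(O(1),O(1))$-approximation.*

**Proof:** Under (H), round the weights up to multiples of $1/|V|^2$. The cut for a satisfiable formula then has weight at most 2. Theorem 5.1, with $p$ uniform, finds a cut whose sparsity is bounded by a constant independent of $h$. For large $h$ this decides 3-SAT.

Under the other hypothesis we use [17, Theorem 3.5 and Corollary 3.6]. For arbitrarily small $\zeta$, it is hard to distinguish two kinds of graphs. In the first, some set of half the volume has conductance $O(\zeta)$. In the second, every cut with more than a tenth of the volume on each side has conductance $\Omega(\sqrt\zeta)$. Theorem 5.1 distinguishes them, with $\gamma=1/2$ and $p$ proportional to the degrees. ∎

### 5.2 The non-overlapping problems with exact budgets

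**Theorem 5.3** *Fix $a\geq 1$. Unless P = NP, none of the four Nonoverlap problems has a $(|V|^a,1)$-approximation. This holds on forests with weights polynomial in $|V|$.*

**Proof:** We reduce from 3-Partition [10]. Given positive integers $x_1,\dots,x_{3m}$ of sum $mT$, bounded by a polynomial in $m$, it is NP-hard to decide whether they split into $m$ groups of sum $T$. We may assume that $m\ge12$ and that $T$ is even.

The graph has $5m+2$ vertices. Choose an even, polynomially bounded $B>6mT(5m+2)^a$. Take $m$ disjoint edges of weight $(B-T)/2$, and one further edge $uv$ of weight $(B-mT)/2$. These $m+1$ *heavy* edges each weigh at least $B/3$. For each $i$, attach a new leaf to $u$ by an edge of weight $x_i$. The total volume is $(m+1)B>12B$. In the Bound variants set $K=|V|$. The partition into singletons is feasible.

If the numbers can be split, take $\{u,v\}$ as one cluster, and combine each other heavy edge with one group of new leaves. All clusters have volume $B$, and their conductances add up to $2mT/B$.

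Suppose they cannot be split, and consider any partition within the budget. If it cuts a heavy edge, some conductance is at least $1/3$. Otherwise the cluster of $uv$ has no room for a new leaf, and the cluster of each other heavy edge has room for volume at most $T$. So some cluster consists of new leaves only, and its conductance is 1.

The gap between the two cases is at least $B/(6mT)>|V|^a$. ∎

## 6 Conclusion

With relaxed budgets, overlap can lower the min-max optimum, but it cannot lower the achievable approximation ratio by more than a constant factor. The ratio for the overlapping min-max problems is that of small-set expansion. The ratios for the other six problems lie between those of balanced separator and small-set expansion. With an exact volume budget and no bound on the number of clusters, overlap makes the difference between a logarithmic ratio and, unless P = NP, no polynomial ratio.

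Our lower bounds with relaxed budgets are reductions, and they do not show that $\log n$ is the right ratio. We also leave open whether the other six problems are as hard as small-set expansion. If they are not, then for the maximum conductance, disjoint clusters are strictly easier to approximate than overlapping ones.
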